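\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\PE}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\un}{\mathbb{I}}
\newcommand{\dd}{\{1,\ldots,d\}}
\newcommand{\wto}{\rightsquigarrow}
\newcommand{\oh}{\mathrm{o}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Deriving the limit laws of joint tail statistics\\ from a reflection inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tests of Chiapino, Sabourin and Segers for groups of variables that can be extreme together rest on a functional central limit theorem for rank-based joint tail functions. We give a short, self-contained proof of this theorem under the original hypotheses. L\'evy's reflection argument, used once for each coordinate, replaces the theory of local empirical processes. The limit laws of the three test statistics follow. For the Hill-type estimator, an exact identity and a first-moment bound replace weighted approximations and Hadamard differentiability. We also correct a factor in one asymptotic variance and supply a bias condition that is needed under asymptotic independence.

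\medskip\noindent
\textit{Keywords}: multivariate extremes; ranks; maximal inequality; Hill estimator

\noindent
\textit{MSC}: 62G32; 62G20; 60F17
\end{abstract}

\section{Introduction}

When river flows or pollutant levels are recorded at many sites, one wants to know which sets of sites can reach extreme levels on the same occasion. The CLEF algorithm \cite{CS} searches for such sets by enlarging them one variable at a time. Chiapino, Sabourin and Segers \cite{CSS} turned its stopping rule into a formal test in three ways: through a conditional tail dependence coefficient, through Peng's estimator \cite{Peng}, and through a Hill-type estimator \cite{DDFH}. All three are calibrated by one theorem, the joint weak convergence of the empirical joint tail functions \cite[Proposition~1]{CSS}.

In \cite{CSS}, that theorem is deduced by inclusion--exclusion from Theorem~4.6 of Einmahl, Krajina and Segers \cite{EKS}, which carries the difficulty. The proof of the latter combines a limit theorem for set-indexed local empirical processes \cite{Einmahl}, a Skorohod construction and Vervaat's lemma. B\"ucher and Dette \cite{BD} treat the bivariate case by the functional delta method. Recently, B\"ucher et al.\ \cite{BCEV} obtained finite-sample linearizations under quantitative smoothness assumptions, referring to \cite{EKS} for weak convergence in fixed dimension. The treatment of the Hill estimator in \cite{CSS} needs two further tools: a weighted approximation of a tail quantile process \cite{DDFH} and Hadamard differentiability on a weighted function space \cite{Drees}.

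We show that these tools can be dispensed with. First, we prove the main theorem directly, for all groups at once. A reflection argument bounds the fourth moment of the empirical process inside a thin slab, and a sum over slabs gives equicontinuity. There is no chaining, entropy bound, exponential inequality or almost sure representation. Second, we write the error of the Hill estimator as a linear expression in a counting process, with a remainder that is bounded deterministically. Near the origin, a first-moment bound then suffices. We thus recover all the limit laws in \cite{CSS}, with two amendments explained in Remarks~\ref{rm:two} and~\ref{rm:bias}.

The ingredients are classical, and our contribution is to show that they are enough. Symmetrization and L\'evy's inequality in normed spaces can be found in \cite{LT}. Iterating a maximal inequality over the coordinates is an idea from multiparameter partial sums; see Wichura \cite{Wichura} and Paranjape and Park \cite{PP}. Our decomposition of the rank process and our handling of the boundary follow \cite{EKS,Segers}. The integral form of the Hill estimator is standard \cite{Resnick}, and Stupfler \cite{Stupfler} has also simplified its analysis by passing to a non-random threshold. That ranks have a negligible effect under asymptotic independence is known for pairs \cite{DDFH,LEV}. The delta-method and variance calculations follow \cite{CSS}.

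Section~\ref{sec:rv} fixes the notation, and Section~\ref{sec:emp} states the main result and the inequality behind it. The three test statistics are the subject of Sections~\ref{sec:kappa}, \ref{sec:peng} and~\ref{sec:hill}, and Section~\ref{sec:concl} sums up. Appendix~\ref{app:proofs} contains the proofs and Appendix~\ref{app:rv} an auxiliary deterministic bound. References to \cite{CSS} are to the arXiv version of February 2018.

\section{Regular variation and joint tail coefficients}
\label{sec:rv}

Throughout, $\alpha$ and $\beta$ are non-empty subsets of $\dd$. We write $\bm 1$ and $\bm 2$ for constant vectors, $\bm e_j$ for a unit vector, $\|\cdot\|$ for the supremum norm and $\un$ for an indicator. In subscripts, $\{j\}$ is shortened to $j$. The constant $C$ may change from line to line but never depends on $n$.

Let $\bm X=(X_1,\ldots,X_d)$ have continuous marginal distribution functions $F_j$, and put $U_j=1-F_j(X_j)$. For $\bm x\in[0,\infty)^\alpha$, let
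\[
  R_\alpha(\bm x)=\{\bm y\in[0,\infty]^d \mid \forall j\in\alpha: y_j\le x_j\}.
\]
We assume that $1/\bm U$ is regularly varying. Thus there is a measure $\Lambda$ on $[0,\infty]^d\setminus\{\bm\infty\}$ such that, for all $\alpha$ and $\bm x$,
\begin{equation}
\label{eq:rv}
  r_\alpha(\bm x)=\lim_{t\downarrow0}t^{-1}\PP[\bm U\in R_\alpha(t\bm x)]=\Lambda(R_\alpha(\bm x)).
\end{equation}
This measure is homogeneous of order one and has Lebesgue margins. Hence the joint tail function $r_\alpha$ is homogeneous of order one, and it is non-decreasing and $1$-Lipschitz in each argument. The stable tail dependence function is $\ell(\bm x)=\Lambda(\bigcup_{j=1}^d R_j(x_j))$.

The joint tail coefficient is $\rho_\alpha=r_\alpha(\bm 1)$. For $|\alpha|\ge2$, put
\[
  \Delta_\alpha=\bigcup_{j\in\alpha}R_{\alpha\setminus j}(\bm 1),
  \qquad
  D_\alpha=\Lambda(\Delta_\alpha)=\sum_{j\in\alpha}\rho_{\alpha\setminus j}-(|\alpha|-1)\rho_\alpha .
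\]
If $D_\alpha>0$, the conditional tail dependence coefficient is $\kappa_\alpha=\rho_\alpha/D_\alpha$. Finally, let $q_\alpha(t)=\PP[\max_{j\in\alpha}U_j\le t]$. If $q_\alpha$ is regularly varying at zero with index $1/\eta_\alpha$, then $\eta_\alpha\in(0,1]$ is the coefficient of tail dependence \cite{LedfordTawn}. When $\rho_\alpha>0$, we have $q_\alpha(t)\sim\rho_\alpha t$ and so $\eta_\alpha=1$.

\section{Empirical joint tail functions and processes}
\label{sec:emp}

Let $\bm X_1,\ldots,\bm X_n$ be independent copies of $\bm X$, with associated vectors $\bm U_1,\ldots,\bm U_n$. We ignore the null event on which a coordinate has ties or zeros. Let $N_{i,j}$ be the rank of $U_{i,j}$ among $U_{1,j},\ldots,U_{n,j}$, that is, the rank of $X_{i,j}$ counted from the top. For integers $k=k(n)\to\infty$ with $k/n\to0$, the empirical joint tail function is
\[
  \widehat r_\alpha(\bm x)=k^{-1}\#\{i \mid \forall j\in\alpha: N_{i,j}\le\lfloor kx_j\rfloor\}.
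\]
We work under the three conditions of \cite{CSS}, which come from \cite{EKS}. The first is misprinted in \cite{CSS}, and we give it as in \cite{EKS}.

\begin{condition}[Rate of tail convergence]
\label{c:rate}
For some $\gamma>0$, as $t\downarrow0$ and uniformly on the unit simplex,
$t^{-1}\PP[\exists j: U_j\le tx_j]-\ell(\bm x)=\Oh(t^\gamma)$.
\end{condition}

\begin{condition}[Growth of $k$]
\label{c:k}
For the same $\gamma$, we have $k=\oh(n^{2\gamma/(1+2\gamma)})$.
\end{condition}

\begin{condition}[Smoothness]
\label{c:smooth}
Each $\partial_j\ell$ exists and is continuous on $\{\bm x\in[0,\infty)^d\mid x_j>0\}$.
\end{condition}

By inclusion--exclusion, $r_\alpha$ inherits Condition~\ref{c:smooth}. We set $\partial_jr_\alpha(\bm x)=0$ when $x_j=0$, so that $0\le\partial_jr_\alpha\le1$ everywhere.

Put $\bm Y_i=(n/k)\bm U_i$ and, for Borel sets $A$,
\[
  W_n(A)=k^{-1/2}\sum_{i=1}^n\bigl(\un\{\bm Y_i\in A\}-\PP[\bm Y_i\in A]\bigr),
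  \qquad W_{n,\alpha}(\bm x)=W_n(R_\alpha(\bm x)).
\]
Let $W$ be a centered Gaussian process, indexed by the sets of finite $\Lambda$-measure, with covariance $\Lambda(A\cap B)$. Write $W_\alpha(\bm x)=W(R_\alpha(\bm x))$. We take versions of the $W_\alpha$ with continuous paths, whose existence is a by-product of the proof. The main result is the following.

\begin{proposition}[{\cite[Proposition~1]{CSS}}]
\label{p:main}
Assume \eqref{eq:rv} and Conditions~\ref{c:rate}--\ref{c:smooth}. For every $T>0$, in the space $\prod_\alpha\ell^\infty([0,T]^\alpha)$,
\[
  \sqrt k\,\{\widehat r_\alpha(\bm x)-r_\alpha(\bm x)\}
  \wto
  Z_\alpha(\bm x)=W_\alpha(\bm x)-\sum_{j\in\alpha}\partial_jr_\alpha(\bm x)\,W_j(x_j).
\]
\end{proposition}

All the uniform control in the proof comes from the next lemma. It holds for any independent, identically distributed vectors $\bm U_i$ with uniform margins and any real $k\ge1$.

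\begin{lemma}[Reflection inequality]
\label{l:refl}
For a Borel set $B$, let $b=(n/k)\PP[\bm Y_1\in B]$ and $M(B)=\sup_{\bm x\in[0,\infty]^d}|W_n(B\cap[\bm 0,\bm x])|$. Then
\begin{equation}
\label{eq:max}
  \PE[M(B)^4]\le 48\cdot2^d\,(b^2+b/k).
\end{equation}
Let $\omega_n(\delta)$ be the supremum of $|W_{n,\alpha}(\bm x)-W_{n,\alpha}(\bm y)|$ over all $\alpha$ and all $\bm x,\bm y\in[0,T]^\alpha$ with $\|\bm x-\bm y\|\le\delta$. Then, with $C$ depending only on $d$ and $T$,
\begin{equation}
\label{eq:mod}
  \PE[\omega_n(\delta)^4]\le C(\delta+1/k),\qquad 0<\delta\le T.
\end{equation}
\end{lemma}

Write $\widehat\rho_\alpha=\widehat r_\alpha(\bm 1)$ and $\dot\rho_{j,\alpha}=\partial_jr_\alpha(\bm 1)$. By Proposition~\ref{p:main}, the variables $\sqrt k(\widehat\rho_\alpha-\rho_\alpha)$ converge jointly to $G_\alpha=Z_\alpha(\bm 1)$. The covariances of the limits follow by bilinearity from $\PE[W_\alpha(\bm 1)W_\beta(\bm 1)]=\rho_{\alpha\cup\beta}$. In particular, Euler's identity $\sum_{j\in\alpha}\dot\rho_{j,\alpha}=\rho_\alpha$ gives
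\begin{equation}
\label{eq:varG}
  \Var(G_\alpha)=\rho_\alpha-2\rho_\alpha^2+\sum_{j,l\in\alpha}\dot\rho_{j,\alpha}\dot\rho_{l,\alpha}\rho_{\{j,l\}}.
\end{equation}

\section{The conditional tail dependence coefficient}
\label{sec:kappa}

In the formula for $\kappa_\alpha$, replace each $\rho_\beta$ by $\widehat\rho_\beta$ to obtain the estimator $\widehat\kappa_\alpha$. Replace it instead by $r_\beta((x_j)_{j\in\beta})$ to obtain a function $\kappa_\alpha(\bm x)$, and put $\dot\kappa_{j,\alpha}=\partial_j\kappa_\alpha(\bm 1)$.

\begin{proposition}
\label{p:kappa}
Under the assumptions of Proposition~\ref{p:main}, jointly over all $\alpha$ with $|\alpha|\ge2$ and $D_\alpha>0$,
\[
  \sqrt k(\widehat\kappa_\alpha-\kappa_\alpha)\wto
  D_\alpha^{-2}\sum_{j\in\alpha}\bigl(\rho_{\alpha\setminus j}G_\alpha-\rho_\alpha G_{\alpha\setminus j}\bigr).
\]
The limit is centered normal with variance
\begin{equation}
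\label{eq:varkappa}
  \frac{\kappa_\alpha(1-\kappa_\alpha)}{D_\alpha}
  -\frac{2\kappa_\alpha}{D_\alpha}\sum_{j\in\alpha}\dot\kappa_{j,\alpha}\rho_{\alpha\setminus j}
  +\sum_{j,l\in\alpha}\dot\kappa_{j,\alpha}\dot\kappa_{l,\alpha}\rho_{\{j,l\}}.
\end{equation}
\end{proposition}

\begin{remark}
\label{rm:two}
The limit variable is that of \cite[Proposition~2]{CSS}. The variance printed there simplifies to \eqref{eq:varkappa} without the factor $2$, because the cross terms are counted only once. The two expressions agree when the $\rho_{\alpha\setminus j}$ are all equal, in particular for pairs.
\end{remark}

\section{Coefficient of tail dependence: the estimator of Peng}
\label{sec:peng}

Peng's estimator is $\widehat\eta^P_\alpha=\log2/\log\{\widehat r_\alpha(\bm 2)/\widehat r_\alpha(\bm 1)\}$. Write $r_{\{j,l\}}(2,1)$ for $\Lambda(R_j(2)\cap R_l(1))$, also when $j=l$.

\begin{proposition}[{\cite[Proposition~4]{CSS}}]
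\label{p:peng}
Under the assumptions of Proposition~\ref{p:main}, jointly over all $\alpha$ with $|\alpha|\ge2$ and $\rho_\alpha>0$,
\[
  \sqrt k(\widehat\eta^P_\alpha-1)\wto\frac{2Z_\alpha(\bm 1)-Z_\alpha(\bm 2)}{2\rho_\alpha\log2}.
\]
The limit is centered normal with variance
\begin{multline*}
  \frac1{2(\rho_\alpha\log2)^2}\Bigl[\rho_\alpha-4\rho_\alpha^2
  +2\sum_{j\in\alpha}\dot\rho_{j,\alpha}\,r_\alpha(\bm 2-\bm e_j)\\
  +\sum_{j,l\in\alpha}\dot\rho_{j,\alpha}\dot\rho_{l,\alpha}\{3\rho_{\{j,l\}}-2r_{\{j,l\}}(2,1)\}\Bigr].
\end{multline*}
\end{proposition}

\section{Coefficient of tail dependence: the estimator of Hill}
\label{sec:hill}

Fix $\alpha$ with $|\alpha|\ge2$ and write $\rho$, $\eta$ and $q$ without subscript. Let $\widehat S_i=\max_{j\in\alpha}N_{i,j}$, with order statistics $\widehat S_{(1)}\le\cdots\le\widehat S_{(n)}$. The Hill estimator computed from the pseudo-observations $n/\widehat S_i$ is
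\[
  \widehat\eta^H=\frac1k\sum_{i=1}^k\log\frac{\widehat S_{(k+1)}}{\widehat S_{(i)}}.
\]
A second-order condition is needed only when $\rho=0$.

\begin{condition}[Second order]
\label{c:second}
The function $q$ is positive on $(0,\infty)$. There are real functions $c$ and $c_1\not\equiv0$ on $[0,\infty)^\alpha$ and a positive function $q_1$, tending to zero at zero, such that for each $\bm x\in[0,\infty)^\alpha$,
\[
  \PP[\bm U\in R_\alpha(t\bm x)]/q(t)=c(\bm x)+q_1(t)\{c_1(\bm x)+\oh(1)\},\qquad t\downarrow0.
\]
\end{condition}

Under this condition, $q$ is regularly varying with some index $a=1/\eta\ge1$, and $c$ is homogeneous of order $a$. As $q$ is continuous, there is a smallest $u_n$ with $q(u_n)=k/n$, and $u_n\to0$.

\begin{proposition}
\label{p:hill}
Assume \eqref{eq:rv}.
\begin{enumerate}
\item[(a)] If $\rho>0$ and Conditions~\ref{c:rate}--\ref{c:smooth} hold, then $\sqrt k(\widehat\eta^H-1)\wto\mathcal N(0,\sigma_H^2)$, where
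\[
  \sigma_H^2=\rho^{-1}\Var(G_\alpha)
  =1-2\rho+\rho^{-1}\sum_{j,l\in\alpha}\dot\rho_{j,\alpha}\dot\rho_{l,\alpha}\rho_{\{j,l\}}.
\]
\item[(b)] If $\rho=0$, Conditions~\ref{c:rate} and~\ref{c:second} hold and $\sqrt k\,q_1(u_n)\to0$, then $\sqrt k(\widehat\eta^H-\eta)\wto\mathcal N(0,\eta^2)$.
\end{enumerate}
\end{proposition}

\begin{remark}
\label{rm:bias}
Proposition~6 of \cite{CSS} announces both limits without assuming $\sqrt k\,q_1(u_n)\to0$. Its second-order condition, however, requires a finite limit also at points such as $(1,\infty,\ldots,\infty)$, where the ratio equals $t/q(t)$. This forces $\rho>0$, so the result as printed is contained in part~(a).

If the condition is read on finite points with a real-valued $c_1$, as above and in \cite{DDFH}, then $\rho=0$ is possible. In that case the bias assumption, which also appears in \cite{DDFH,LEV}, cannot be dropped. Let $k=\lfloor n^{2/5}\rfloor$ and let $\bm U$ have distribution function
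\[
  \tfrac12\min(v_1,v_2)\max(v_1,v_2)^{1/2}+\tfrac12v_1v_2,
\]
a mixture of a Cuadras--Aug\'e copula and the independence copula. We check in Appendix~\ref{app:proofs} that Conditions~\ref{c:rate}--\ref{c:second} hold with $\eta=2/3$, while $\sqrt k(\widehat\eta^H-\eta)\wto\mathcal N(-2^{1/3}/6,\,4/9)$.
\end{remark}

\section{Conclusion}
\label{sec:concl}

The limit theory of the CLEF tests follows from the ordinary central limit theorem and one reflection inequality. Studentization requires nothing further. Indeed, $\widehat r_\alpha-r_\alpha=\Oh_{\PP}(k^{-1/2})$ uniformly on bounded sets, so difference quotients with step $k^{-1/4}$ estimate $\dot\rho_{j,\alpha}$ and $\dot\kappa_{j,\alpha}$ consistently. The plug-in estimators of the variances above are therefore consistent. Our argument uses the independence of the observations in an essential way. Because of the factor $2^d$, it is suited to fixed dimension; for growing dimension, see \cite{BCEV}.

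\appendix

\section{Proofs}
\label{app:proofs}

We use Lindeberg's theorem, the continuous mapping theorem, the Euclidean delta method and two general facts on weak convergence.
\begin{enumerate}
\item[(F1)] Suppose bounded processes on a compact metric space converge in finite-dimensional distributions, and their moduli of continuity satisfy $\lim_{\delta\downarrow0}\limsup_n\PP[\omega_n(\delta)>\eps]=0$ for all $\eps>0$. Then they converge weakly in $\ell^\infty$ to a process with continuous paths. The converse holds too \cite[Section~1.5]{vdVW}.
\item[(F2)] Suppose $\xi_{n,\delta}\wto\xi_\delta$ for each $\delta>0$, that $\xi_\delta\wto\xi$ as $\delta\downarrow0$, and that $\lim_{\delta\downarrow0}\limsup_n\PP[|\xi_n-\xi_{n,\delta}|>\eps]=0$ for all $\eps>0$. Then $\xi_n\wto\xi$ \cite[Theorem~3.2]{Billingsley}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{l:refl}]
Let $I=\{i\mid\bm Y_i\in B\}$ and let $\eps_1,\ldots,\eps_n$ be independent fair signs, independent of the sample. For $j=0,\ldots,d$, put
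\[
  M_j=\sup_{x_1,\ldots,x_j}\Bigl|\sum_{i\in I}\eps_i\,\un\{Y_{i,1}\le x_1,\ldots,Y_{i,j}\le x_j\}\Bigr|,
\]
so that $M_0=|\sum_{i\in I}\eps_i|$. By Jensen's inequality, $\PE[M(B)^4]$ can only increase if each probability in $W_n$ is replaced by the corresponding indicator for an independent copy of $\bm Y_i$. The summands are then symmetric and may be multiplied by the $\eps_i$. The triangle inequality gives $\PE[M(B)^4]\le16k^{-2}\PE[M_d^4]$.

We claim that, conditionally on the sample,
\begin{equation}
\label{eq:levy}
  \PP[M_j>t]\le2\PP[M_{j-1}>t],\qquad t>0,\quad j=1,\ldots,d.
\end{equation}
List $I$ in increasing order of $Y_{i,j}$. Let $\Sigma_l$ be the sum of the first $l$ of the functions
\[
  (x_1,\ldots,x_{j-1})\mapsto\eps_i\,\un\{Y_{i,1}\le x_1,\ldots,Y_{i,j-1}\le x_{j-1}\},
\]
and let $\Sigma$ be the sum of all of them. Then $M_j\le\max_l\|\Sigma_l\|$ and $M_{j-1}=\|\Sigma\|$. Consider the event that $l$ is the first index with $\|\Sigma_l\|>t$. Flipping all signs after the $l$-th maps this event onto itself and turns $\Sigma$ into $2\Sigma_l-\Sigma$. At least one of these two functions has norm above $t$, since their average does. So $\|\Sigma\|>t$ on at least half of the event, and summing over $l$ proves \eqref{eq:levy}.

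As $|I|$ is binomial with mean $kb$, we obtain
\[
  \PE[M_d^4]\le2^d\PE[M_0^4]\le3\cdot2^d\PE[|I|^2]\le3\cdot2^d(k^2b^2+kb),
\]
which proves \eqref{eq:max}.

Now consider the slabs $B=\{\bm z\mid l\delta<z_j\le(l+1)\delta\}$ for $j\in\dd$ and integers $0\le l<T/\delta$. There are at most $2dT/\delta$ of them, each with $b\le\delta$. If $\bm x,\bm y\in[0,T]^\alpha$ differ in one coordinate only, by at most $\delta$, then $R_\alpha(\bm x)$ and $R_\alpha(\bm y)$ coincide outside at most two disjoint slabs. Hence $|W_{n,\alpha}(\bm x)-W_{n,\alpha}(\bm y)|\le4\max_BM(B)$. Changing the coordinates one by one, we get $\omega_n(\delta)^4\le(4d)^4\sum_BM(B)^4$, and \eqref{eq:mod} follows from \eqref{eq:max}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}]
\emph{Step 1: known margins.}
The variable $W_n(A)$ is a sum of independent centered terms bounded by $k^{-1/2}$. The class of sets $R_\alpha(\bm x)$ is closed under intersection. For $A,B$ in this class, \eqref{eq:rv} thus gives
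\[
  \PE[W_n(A)W_n(B)]=\frac nk\PP[\bm Y_1\in A\cap B]+\Oh(k/n)\to\Lambda(A\cap B).
\]
By Lindeberg's theorem, \eqref{eq:mod} and (F1) on the disjoint union of the cubes $[0,T]^\alpha$, we have, for every $T>0$,
\begin{equation}
\label{eq:oracle}
  (W_{n,\alpha})_\alpha\wto(W_\alpha)_\alpha\quad\text{in }\textstyle\prod_\alpha\ell^\infty([0,T]^\alpha),
\end{equation}
and the limit has continuous paths.

By Condition~\ref{c:rate}, homogeneity and inclusion--exclusion,
\begin{equation}
\label{eq:rate}
  |\PP[\bm U\in R_\alpha(\bm v)]-r_\alpha(\bm v)|\le C\|\bm v\|^{1+\gamma}
\end{equation}
for small $\bm v$. Condition~\ref{c:k} says that $\sqrt k(k/n)^\gamma\to0$. Hence the function $\widetilde r_\alpha(\bm y)=k^{-1}\#\{i\mid\bm Y_i\in R_\alpha(\bm y)\}$ satisfies
\begin{equation}
\label{eq:tilde}
  \sqrt k\,\{\widetilde r_\alpha(\bm y)-r_\alpha(\bm y)\}=W_{n,\alpha}(\bm y)+\oh(1)\,\|\bm y\|^{1+\gamma},
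\end{equation}
where $\oh(1)$ is deterministic and uniform on bounded sets. For a singleton, the remainder is zero when $y_j\le n/k$.

\smallskip
\emph{Step 2: ranks.}
All remainders in this step are uniform in $\bm x\in[0,T]^\alpha$. Let $y_j$ be the $\lfloor kx_j\rfloor$-th smallest of $Y_{1,j},\ldots,Y_{n,j}$, with $y_j=0$ if $kx_j<1$. Then
\[
  \widehat r_\alpha(\bm x)=\widetilde r_\alpha(\bm y),\qquad \lfloor kx_j\rfloor/k=\widetilde r_j(y_j).
\]
With probability tending to one, $\widetilde r_j(T+1)\ge T$ for all $j$, so that $\bm y\in[0,T+1]^\alpha$ for all $\bm x$. We work on this event and use \eqref{eq:mod} and \eqref{eq:oracle} with $T+1$ in place of $T$. By \eqref{eq:tilde}, the two identities become
\begin{align*}
  \sqrt k\,\{\widehat r_\alpha(\bm x)-r_\alpha(\bm x)\}&=W_{n,\alpha}(\bm y)-\sqrt k\,\{r_\alpha(\bm x)-r_\alpha(\bm y)\}+\oh(1),\\
  \sqrt k\,(x_j-y_j)&=W_{n,j}(y_j)+\Oh(k^{-1/2}).
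\end{align*}
The second shows that $\|\bm x-\bm y\|=\Oh_{\PP}(k^{-1/2})$. By \eqref{eq:mod}, we may thus replace $\bm y$ by $\bm x$ inside $W_{n,\alpha}$ and $W_{n,j}$ at a cost of $\oh_{\PP}(1)$. The mean value theorem, applied to one coordinate at a time, yields
\[
  \sqrt k\,\{\widehat r_\alpha(\bm x)-r_\alpha(\bm x)\}
  =W_{n,\alpha}(\bm x)-\sum_{j\in\alpha}\partial_jr_\alpha(\bm z^j)\,W_{n,j}(x_j)+\oh_{\PP}(1)
\]
for some points $\bm z^j$ in the box spanned by $\bm x$ and $\bm y$.

It remains to replace $\bm z^j$ by $\bm x$. Fix $0<\delta\le T$. Where $x_j\le\delta$, the error in the $j$-th term is at most $|W_{n,j}(x_j)|\le\omega_n(\delta)$. Where $x_j>\delta$, it is $\oh_{\PP}(1)$, because $\partial_jr_\alpha$ is uniformly continuous on $\{\bm z\in[0,T+1]^\alpha\mid z_j\ge\delta/2\}$. Letting $n\to\infty$ and then $\delta\downarrow0$, we find
\[
  \sqrt k\,\{\widehat r_\alpha(\bm x)-r_\alpha(\bm x)\}
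  =W_{n,\alpha}(\bm x)-\sum_{j\in\alpha}\partial_jr_\alpha(\bm x)\,W_{n,j}(x_j)+\oh_{\PP}(1).
\]
The leading terms are the image of $(W_{n,\alpha})_\alpha$ under a fixed bounded linear map, so the result follows from \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:kappa}]
The convergence is the delta method for the ratio defining $\kappa_\alpha$. Substituting the definition of the $G_\beta$ and using the chain rule, we can write the limit as
\[
  L-\sum_{j\in\alpha}\dot\kappa_{j,\alpha}W_j(1),\qquad
  L=D_\alpha^{-1}\{W_\alpha(\bm 1)-\kappa_\alpha W(\Delta_\alpha)\}.
\]
Since $R_\alpha(\bm 1)\subset\Delta_\alpha$, we have $\Var(L)=\kappa_\alpha(1-\kappa_\alpha)/D_\alpha$. Since $\Delta_\alpha\setminus R_j(1)=R_{\alpha\setminus j}(\bm 1)\setminus R_\alpha(\bm 1)$, we have $\Cov(L,W_j(1))=\kappa_\alpha(\rho_{\alpha\setminus j}-\rho_\alpha)/D_\alpha$. Finally, $\kappa_\alpha(\bm x)$ is homogeneous of order zero, so $\sum_j\dot\kappa_{j,\alpha}=0$. Together these give \eqref{eq:varkappa}.
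\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:peng}]
Apply the delta method to $(v,w)\mapsto\log2/\log(v/w)$, whose gradient at $(2\rho_\alpha,\rho_\alpha)$ is $(-1,2)/(2\rho_\alpha\log2)$. By homogeneity, $\Var Z_\alpha(\bm 2)=2\Var(G_\alpha)$. The numerator of the limit thus has variance $6\Var(G_\alpha)-4\Cov(Z_\alpha(\bm 2),G_\alpha)$. Now insert \eqref{eq:varG} and
\[
  \Cov(Z_\alpha(\bm 2),G_\alpha)=\rho_\alpha-\rho_\alpha^2-\sum_{j\in\alpha}\dot\rho_{j,\alpha}\,r_\alpha(\bm 2-\bm e_j)
  +\sum_{j,l\in\alpha}\dot\rho_{j,\alpha}\dot\rho_{l,\alpha}\,r_{\{j,l\}}(2,1).\qedhere
\]
\end{proof}

Both parts of Proposition~\ref{p:hill} will be reduced to the following lemma.

\begin{lemma}
\label{l:hill}
Let $a=1/\eta$ and $m=m(n)>0$. Put
\[
  \widehat H(s)=k^{-1}\#\{i\mid\widehat S_i\le ms\},\qquad \zeta_n(s)=\sqrt k\,\{\widehat H(s)-s^a\}.
\]
Suppose that
\begin{enumerate}
\item[(i)] $\zeta_n\wto\zeta$ in $\ell^\infty([0,2])$, where $\zeta$ has continuous paths;
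\item[(ii)] for some $p>0$ and some events $\Omega_n$ with $\PP[\Omega_n]\to1$, we have $\PE[|\zeta_n(s)|\un_{\Omega_n}]\le Cs^p$ for all $0<s\le1$ and all large $n$.
\end{enumerate}
Then $\sqrt k(\widehat\eta^H-\eta)\wto\int_0^1\zeta(s)\,\ud s/s-\eta\zeta(1)$. If $\zeta$ is centered Gaussian with a covariance function that is homogeneous of order $a$, this limit is $\mathcal N(0,\eta^2\Var\zeta(1))$.
\end{lemma}

\begin{proof}
Let $\widehat s=\widehat S_{(k+1)}/m$. Writing each logarithm as an integral of $1/s$ gives $\widehat\eta^H=\int_0^{\widehat s}\widehat H(s)\,\ud s/s$. Substituting $\widehat H(s)=s^a+k^{-1/2}\zeta_n(s)$, we get the exact identity
\begin{equation}
\label{eq:identity}
  \sqrt k\,\{\widehat\eta^H-\eta\widehat H(\widehat s)\}=\int_0^{\widehat s}\zeta_n(s)\,\frac{\ud s}s-\eta\,\zeta_n(\widehat s).
\end{equation}
At most $d$ of the $\widehat S_i$ share any one value, so $|\widehat H(\widehat s)-1|\le d/k$. By (i), $\widehat H(1\pm\eps)\to(1\pm\eps)^a$ in probability for $0<\eps<1$, whence $\widehat s\to1$ in probability. By (i) and (F1), we may replace $\widehat s$ by $1$ on the right of \eqref{eq:identity}, so that
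\[
  \sqrt k(\widehat\eta^H-\eta)=\int_0^1\zeta_n(s)\,\frac{\ud s}s-\eta\,\zeta_n(1)+\oh_{\PP}(1).
\]
If the integral is restricted to $[\delta,1]$, the right-hand side converges by continuous mapping. By (ii), the omitted part has first absolute moment at most $C\delta^p/p$ on $\Omega_n$. The same bound holds for $\zeta$, since $\PE|\zeta(s)|\le Cs^p$ by Fatou's lemma. The convergence follows from (F2).

For the last claim, let $K$ be the covariance function, so that $|K(s,t)|\le K(1,1)(st)^{a/2}$. The covariance of the integral with $\zeta(1)$ is $J=\int_0^1K(1,v)\,\ud v/v$. The variance of the integral is
\[
  2\int_0^1\!\int_0^sK(s,t)\,\frac{\ud t}t\,\frac{\ud s}s=2J\int_0^1s^{a-1}\,\ud s=2\eta J.
\]
This cancels the cross term $-2\eta J$ and leaves $\eta^2K(1,1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:hill}(a)]
Take $a=1$ and $m=k/\rho$. With $t=s/\rho$, we have $\zeta_n(s)=\sqrt k\{\widehat r_\alpha(t\bm 1)-r_\alpha(t\bm 1)\}$. By Proposition~\ref{p:main}, (i) holds with $\zeta(s)=Z_\alpha(t\bm 1)$. The covariance of $\zeta$ is homogeneous of order one, because $\Lambda$ is and $\partial_jr_\alpha$ is constant along the diagonal. In particular, $\Var\zeta(1)=\rho^{-1}\Var(G_\alpha)$.

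For each $j$, the sets $\{i\mid N_{i,j}\le kt\}$ and $\{i\mid Y_{i,j}\le t\}$ are nested. For $t\le n/k$, their symmetric difference therefore has size
\[
  \bigl|\lfloor kt\rfloor-k\widetilde r_j(t)\bigr|\le\sqrt k\,|W_{n,j}(t)|+\min(1,kt)\le\sqrt k\,\{|W_{n,j}(t)|+\sqrt t\}.
\]
The sum of these sizes over $j\in\alpha$ bounds $k|\widehat r_\alpha(t\bm 1)-\widetilde r_\alpha(t\bm 1)|$. By \eqref{eq:tilde}, for $s\le1$ and large $n$,
\[
  |\zeta_n(s)|\le|W_{n,\alpha}(t\bm 1)|+\sum_{j\in\alpha}|W_{n,j}(t)|+C\sqrt t.
\]
Each random term has second moment at most $t$. So (ii) holds with $p=1/2$ and $\Omega_n$ the whole space, and Lemma~\ref{l:hill} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:hill}(b)]
By \eqref{eq:rate}, $q(t)=\Oh(t^{1+\gamma})$, so $a>1$. Take $m=nu_n$. Then $k/m=q(u_n)/u_n\to0$ and $m/n\to0$. Assume $n$ large enough that $k\le m\le n/3$.

\smallskip
\emph{Step 1: known margins.}
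Let $S_i=\max_{j\in\alpha}U_{i,j}$, and define $\widetilde H$ and $\widetilde\zeta_n$ like $\widehat H$ and $\zeta_n$, with $nS_i$ in place of $\widehat S_i$. The $q(S_i)$ are independent and uniform. Let $w_n$ be the process $W_{n,1}$ of this univariate sample. Almost surely,
\[
  \widetilde\zeta_n(s)=w_n(h_n(s))+\psi_n(s),\qquad
  h_n(s)=\frac{q(u_ns)}{q(u_n)},\quad \psi_n(s)=\sqrt k\,\{h_n(s)-s^a\}.
\]
By Lemma~\ref{l:rv} in Appendix~\ref{app:rv}, $|\psi_n(s)|\le\oh(1)\sqrt s$ on $[0,3]$. By \eqref{eq:oracle} with $d=1$, the process $w_n$ converges to a standard Brownian motion $w$. Since also $\PE[w_n(v)^2]\le v$ and $h_n(s)\le C\sqrt s$, we obtain
\begin{equation}
\label{eq:known}
  \widetilde\zeta_n(s)\wto w(s^a)\ \text{ in }\ell^\infty([0,3]),\qquad
  \PE|\widetilde\zeta_n(s)|\le Cs^{1/4}\ \text{ on }[0,3].
\end{equation}

\smallskip
\emph{Step 2: ranks.}
Put $\delta_n=(km)^{-1/4}$, so that $\sqrt k\,\delta_n\to0$ and $\sqrt m\,\delta_n\to\infty$. Let $\Omega_n$ be the event that
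\[
  \bigl|\#\{i\mid nU_{i,j}\le ms\}-ms\bigr|\le m\delta_n\qquad\text{for all }s\in[0,3],\ j\in\alpha.
\]
By \eqref{eq:mod} with $m$ in place of $k$ and $\delta=T=3$, the left-hand side is uniformly $\Oh_{\PP}(\sqrt m)$. Hence $\PP[\Omega_n]\to1$.

For $s\in[0,2]$, put $s_+=s+\delta_n$ and $s_-=\max(s-\delta_n,0)$. On $\Omega_n$, the inequality $nU_{i,j}\le ms_-$ implies $N_{i,j}\le ms$, while $nU_{i,j}>ms_+$ implies $N_{i,j}>ms$. Thus $\widetilde H(s_-)\le\widehat H(s)\le\widetilde H(s_+)$, and so
\begin{equation}
\label{eq:sandwich}
  \widetilde\zeta_n(s_-)-a\sqrt k\,\delta_n\,s_+^{a-1}\le\zeta_n(s)\le\widetilde\zeta_n(s_+)+a\sqrt k\,\delta_n\,s_+^{a-1}.
\end{equation}
By \eqref{eq:known} and (F1), this gives (i) with $\zeta(s)=w(s^a)$, whose covariance is $\min(s,t)^a$.

If $1/m\le s\le1$, then $\delta_n\le s^{1/4}$ and $s_\pm\le2s^{1/4}$. On this range, \eqref{eq:known} and \eqref{eq:sandwich} give (ii) with $p=\min\{1/16,(a-1)/4\}$. If $s<1/m$, then $\widehat H(s)=0$ and $|\zeta_n(s)|=\sqrt k\,s^a\le\sqrt s$. So (ii) holds on all of $(0,1]$, and Lemma~\ref{l:hill} applies.
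\end{proof}

\begin{proof}[Verification of the example in Remark~\ref{rm:bias}]
Here $\ell(\bm x)=x_1+x_2$, and Conditions~\ref{c:rate}--\ref{c:smooth} hold with $\gamma=1/2$. We have $q(t)=(t^{3/2}+t^2)/2$. Condition~\ref{c:second} holds with $q_1(t)=\sqrt t$, $c(\bm x)=\min(x_1,x_2)\max(x_1,x_2)^{1/2}$ and $c_1(\bm x)=x_1x_2-c(\bm x)$. Since $u_n\sim(2k/n)^{2/3}$,
\[
  \psi_n(s)=\frac{\sqrt{ku_n}}{1+\sqrt{u_n}}\,(s^2-s^{3/2})=\{2^{1/3}+\oh(1)\}\,(s^2-s^{3/2}).
\]
The preceding proof now gives (i) and (ii) with $\zeta(s)=w(s^{3/2})+2^{1/3}(s^2-s^{3/2})$. By Lemma~\ref{l:hill}, the limit is normal with variance $4/9$ and mean $2^{1/3}(1/2-2/3)$.
\end{proof}

\section{A bound from regular variation}
\label{app:rv}

The following Potter-type bound is used only for Proposition~\ref{p:hill}(b). Its proof is the usual Baire category argument of regular variation theory \cite{BGT}.

\begin{lemma}
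\label{l:rv}
Under Condition~\ref{c:second}, $|q(ts)/q(t)-s^a|\le Cq_1(t)\sqrt s$ for all $0<s\le3$ and all small $t$.
\end{lemma}

\begin{proof}
Choose $\bm x$ with $c_1(\bm x)\ne0$. Expand $\PP[\bm U\in R_\alpha(ts\bm x)]/q(ts)$ once at level $ts$, and once as a quotient of two expansions at level $t$. Comparing the results gives, for each $s>0$,
\[
  \frac{q_1(ts)}{q_1(t)}\to\phi(s)=\frac{c_1(s\bm x)-c(\bm x)c_1(s\bm 1)}{s^a\,c_1(\bm x)}.
\]
As $q_1$ tends to zero, $\phi(s)\le1$ for $s<1$. Put $g(t)=q(t)/t^a$ and $A(t)=g(t)q_1(t)$. Then $A(ts)/A(t)\to\phi(s)$ and $\{g(ts)-g(t)\}/A(t)\to s^{-a}c_1(s\bm 1)$. The closed sets
\[
  \{s\in[1/2,1]\mid |g(ts)-g(t)|\le lA(t)\text{ for all }0<t\le1/l\},\qquad l=1,2,\ldots,
\]
therefore cover $[1/2,1]$. By Baire's theorem, one of them contains an interval $[\theta s_0,s_0]$ with $\theta<1$. For $s\in[\theta,1]$ and small $t$, we get $|g(ts_0s)-g(ts_0)|\le2lA(t)\le CA(ts_0)$. Renaming $ts_0$ as $t$, this reads $|g(ts)-g(t)|\le CA(t)$.

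Moreover, $A(\theta t)\le\theta^{-1/2}A(t)$ for small $t$. For $\theta^{L+1}<s\le\theta^L$ with $L\ge0$, telescoping yields
\[
  |g(ts)-g(t)|\le C\sum_{i=0}^LA(\theta^it)\le CA(t)\,s^{-1/2}.
\]
Applying this at level $3t$, with arguments $s/3$ and $1/3$, extends the bound to $s\le3$. Finally, multiply by $s^a/g(t)$ and use $a\ge1$.
\end{proof}

\end{document}
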